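# Quartic Penalty Dynamics for Boolean Polynomial Optimization Versus Random Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu and Glowinski minimize a polynomial over $\{\pm1\}^n$ by adding a quartic penalty with parameter $\varepsilon$, integrating a differential equation from a random point of the unit sphere, and rounding to signs. We prove two limitations of this approach.

First, we construct weighted Max-Cut instances whose optimum cuts a fraction $1-o(1)$ of the weight. On these instances, with probability $1-o(1)$, the signs produced by the gradient flow and by the Lie scheme never cut more than $1/2+o(1)$. This holds simultaneously for all piecewise continuous parameter schedules, even those chosen with knowledge of the graph and of the starting point. The Lie steps are assumed to be at most $1/(2\|Q\|_2)$, where $Q$ is the Hessian of the objective.

Second, we bound, for every polynomial, the probability that a coordinate ever changes sign. The bound assumes no quadratic regularization and the time steps recommended by Niu and Glowinski. It also covers the Houbolt scheme and the heavy ball system, started from rest and within a stated damping range. It implies that the output tends to a uniformly random vertex as $\varepsilon\to0$. For the gradient flow of a quadratic form, we show that the departure from guessing begins at the scale $\varepsilon\|Q\|_\infty\asymp1/\ln n$, and we identify the output at that scale.

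**Keywords** Boolean polynomial programs · Ginzburg–Landau penalty · Lie scheme · Houbolt scheme · Max-Cut

**Mathematics Subject Classification** 90C09 · 90C27 · 90C59 · 65K05

## 1 Introduction

Polynomial optimization over the Boolean cube contains Max-Cut, which has long served as its test case. A random cut takes half of the edge weight on average. Goemans and Williamson [3] obtained the ratio $0.878$ by semidefinite programming, and Trevisan [10] later exceeded $1/2$ using eigenvectors alone. Niu and Glowinski [9] proposed a cheaper approach, which penalizes the constraints by a quartic functional and applies classical time-stepping schemes to the associated flows. They proved that the *global* minimizers of the penalized problem lie within $O(\sqrt n\,\varepsilon)$ of $\{\pm1\}^n$ and accumulate at optimal vertices. The points actually returned by the schemes were assessed by experiments. We ask how good these points are, and how good any choice of the parameters can make them.

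Three lines of earlier work bear on this question. First, the landscape is known for small $\varepsilon$. For quadratic forms, Liu, Wang, Xiao and Yu [8] showed that every orthant then contains a local minimizer, and that the global minimizers have optimal signs. They also used energy levels to trap second order trajectories, an idea that we use in Section 4.

Second, a strong penalty is known to freeze the dynamics. Van Gennip, Guillen, Osting and Bertozzi [4] proved that the Allen–Cahn flow on a fixed graph preserves the signs of a fixed initial vector without zero entries when $\varepsilon$ is small enough. Erementchouk, Shukla and Mazumder [2] observed that forced binarization turns oscillator Ising machines into random generators. In the continuum, Hairer, Lê and Rosati [5] showed that the Allen–Cahn equation first amplifies small random data linearly and then takes their sign. Section 5 adapts this last idea.

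Third, one may hope to avoid freezing by varying the parameters in time. This is the principle of the coherent Ising machine [11], whose noise-free model is the gradient flow considered here. The design of schedules and controllers for such machines is an active subject [7, 12]. Unequal amplitudes of the coordinates are a recognized source of errors [6], and failures have been studied on particular graphs such as Möbius ladders [1]. We know of no earlier bound on the approximation ratio that holds for all schedules.

Our method has two ingredients. (i) We divide the trajectory by a scalar solution of the same scheme. (ii) We find a region that the normalized trajectory cannot leave. The results are the following.

1. For the gradient flow, and for the Lie scheme with steps at most $1/(2\|Q\|_2)$, the worst-case ratio of sign rounding on weighted Max-Cut is $1/2$, however the parameters are scheduled. Exponentially many restarts, with a small enough exponent, do not help (Theorem 1).
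2. Without quadratic regularization, and under the step and damping conditions of Theorem 2, the four dynamics of [9] can change the sign only of coordinates that start very close to zero. This holds for every polynomial.
3. For the gradient flow of a quadratic form with $\varepsilon\|Q\|_\infty\ln n$ bounded, the output is asymptotically a random hyperplane rounding of a matrix exponential (Theorem 3).

## 2 Problem Formulations

Let $\Pi$ be a nonconstant polynomial, to be minimized over $\{\pm1\}^n$. Powers of vectors are taken coordinatewise. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For $\varepsilon>0$ and $c\in\mathbb R$, the penalized functional is
$$J_\varepsilon(V)=\frac1{4\varepsilon}\sum_i(v_i^2-1)^2+\frac c2\|V\|_2^2+\Pi(V).$$
The **gradient flow** is
$$\dot U=-\nabla J_\varepsilon(U),\qquad U(0)=U_0.\tag{1}$$
The **Lie scheme** starts from $U^0=U_0$ and solves
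$$U^{k+\frac12}+\tau\nabla\Pi(U^{k+\frac12})=U^k,\qquad \frac\tau\varepsilon(U^{k+1})^3+\Big(1+c\tau-\frac\tau\varepsilon\Big)U^{k+1}=U^{k+\frac12}.\tag{2}$$
As in [9], we always require $\tau>0$ and $c+1/\tau\ge1/\varepsilon$, so that the second equation has a unique solution.

We consider the second order dynamics with $c=0$ and zero initial velocity. For $m,\gamma>0$, the **heavy ball system** is
$$m\ddot U+\gamma\dot U=-\nabla J_\varepsilon(U),\qquad U(0)=U_0,\quad\dot U(0)=0.\tag{3}$$
In [9] it is integrated by a Runge–Kutta code; we study its exact solution. The **Houbolt scheme** sets $U^0=U_0$ and $U^{\pm1}=U_0-\frac{\tau^2}{2m}\nabla J_\varepsilon(U_0)$. For $k\ge1$ it solves
$$m\frac{2U^{k+1}-5U^k+4U^{k-1}-U^{k-2}}{\tau^2}+\gamma\frac{3U^{k+1}-4U^k+U^{k-1}}{2\tau}+\frac{(U^{k+1})^3-U^{k+1}}\varepsilon+\nabla\Pi(2U^k-U^{k-1})=0.\tag{4}$$

The output of each method is the sign vector of its state, with zeros rounded arbitrarily. For Max-Cut with weight matrix $W$ we have $\nabla\Pi(V)=QV$, where $Q=W/2$. The *value* of a vector is the fraction of the total weight cut by its signs.

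A *random start* is $U_0=g/\|g\|_2$ with $g$ standard Gaussian, that is, a uniform point of the unit sphere used in the experiments of [9]. For $n\ge3$ and any unit vector $X$, we have the standard bounds
$$\mathbb P(|\langle X,U_0\rangle|\le t)\le t\sqrt{2n/\pi},\qquad \mathbb P(|\langle X,U_0\rangle|\ge t)\le2e^{-nt^2/2}.\tag{5}$$

Finally, for $0<\beta\le1$ we write
$$D(t)=1-\beta+\beta t^2,\qquad\psi_\beta(t)=tD(t),\qquad\phi_\beta=\psi_\beta^{-1}.$$
The map $\phi_\beta$ is odd and increasing. It fixes $1$, and $\phi_\beta(t)\ge\min\{t,1\}$ for $t\ge0$.

## 3 A Max-Cut Instance Resisting Every Choice of The Parameters

Let $K\ge100$ be an integer and put $N=K^{21}$. The graph $\Gamma_K$ consists of:

- a *core*, which is a complete bipartite graph with $N$ vertices on each side and unit weights;
- a *hub*, joined to every core vertex with weight $K^{15}$;
- two more vertices, joined to the hub with weight $K^{40}$ and to each other with weight $K^{41}$.

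The core weighs $K^{42}$, and the other edges together weigh at most $2K^{41}$. Hence the maximum cut has value at least $1-2/K$.

We call a vector *reachable* from $U_0$ in either of two cases:

- it lies on a solution of (1) for some $\varepsilon(t)>0$ and $c(t)\in\mathbb R$, with $1/\varepsilon$ and $c$ piecewise continuous;
- it is an iterate of (2) for some sequence $(\varepsilon_k,c_k,\tau_k)$ with $\tau_k\|Q\|_2\le1/2$.

**Theorem 1.** *Let $\delta=21\sqrt{\ln K}/K$.*

*(a) On $\Gamma_K$, with probability at least $1-\delta$ over the random start, every reachable vector has value at most $\frac12+\delta$.*

*(b) On $j$ disjoint copies of $\Gamma_K$, with probability at least $1-e^{-2\delta^2j}$, every reachable vector has value at most $\frac12+3\delta$.*

The schedule and the stopping time are chosen after the starting point, so feedback rules are included. The constant $1/2$ is optimal, because $U_0$ itself has expected value $1/2$ on every graph. In (b), even $e^{\delta^2j}$ independent starts all fail with probability at least $1-e^{-\delta^2j}$.

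The mechanism is as follows. The triangle makes the hub keep its sign and grow quickly. A strong penalty restrains the hub, but it also freezes the core. Under a weak penalty the hub becomes large and pushes the whole core in one direction. In both cases, almost all core vertices that start opposite to the hub remain there.

### 3.1 An Invariant Region

Multiplying $Q$ by a positive constant only rescales time and the parameters, so we take $Q=W/N$. Set
$$\eta=K^{-1},\quad w=K^{-6},\quad\Lambda=K^{20},\quad\lambda=\eta^2\Lambda=K^{18},\quad a_0=\frac{\eta^2}{5000},\quad a=\frac{\eta^2}{800}.$$
Denote the core coordinates by $x_i$, the hub coordinate by $h$, and the last two coordinates by $p$ and $q$. Put $\sigma=p+q$ and $\omega=p-q$, and let $\bar x_i$ be the mean over the side opposite to $i$. Then $Q$ acts by
$$x_i\mapsto\bar x_i+wh,\quad h\mapsto\eta\Lambda\sigma+w\sum_ix_i,\quad\sigma\mapsto2\eta\Lambda h+\Lambda\sigma,\quad\omega\mapsto-\Lambda\omega.\tag{6}$$
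In particular $\|Q\|_2\ge\Lambda$. Define
$$Z=\min\Big\{h-\eta\sigma,\ h-\frac{\eta\sigma}{100},\ (1+a_0)h\Big\}.$$
When $Z>0$, define also
$$G=\min\{4Z,\ 2(2Z)^{1+a}|\omega|^{-a}\},$$
with $G=4Z$ if $\omega=0$. Then $0<G\le4Z\le5h$.

For a set $S$ of core vertices, let $\mathcal K_S$ be the set of vectors with $Z>0$ that satisfy
$$x_i\le1\ \text{ and }\ x_i-x_j\le2\quad\text{for all core vertices } i,j,\tag{7}$$
$$G\ge\eta,\qquad x_i+\eta^3G^{-2}\le-\eta\quad\text{for all } i\in S.\tag{8}$$

**Proposition 1.** *The set $\mathcal K_S$ is mapped into itself by $\phi_\beta$, applied coordinatewise, for every $0<\beta\le1$. It is also mapped into itself by $(1-\tau)(I+\tau Q)^{-1}$ whenever $0<\tau\|Q\|_2\le1/2$.*

We first deduce the theorem from this proposition.

*Proof of Theorem 1.* ▷ *The Lie scheme.* Suppose that $U^k\in M\mathcal K_S$ with $M>0$. By Proposition 1, $U^{k+1/2}\in M'\mathcal K_S$ with $M'=M/(1-\tau)$. Let $M''>0$ solve
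$$\frac\tau\varepsilon M''^3+\Big(1+c\tau-\frac\tau\varepsilon\Big)M''=M'.$$
Then $U^{k+1}/M''=\phi_\beta(U^{k+1/2}/M')$, where $\beta=\tau M''^3/(\varepsilon M')\in(0,1]$. Hence $U^{k+1}\in M''\mathcal K_S$. So if $U_0$ is a positive multiple of a point of $\mathcal K_S$, then all iterates are negative on $S$.

▷ *The flow.* On bounded time intervals, (1) is the limit of the consistent one-step method (2) as $\tau\to0$. The factors $M$ are the iterates of the same method for
$$\dot M=(1+1/\varepsilon-c)M-M^3/\varepsilon,$$
whose solution is positive. Passing to the limit gives $x_i(t)\le-\eta M(t)<0$ for $i\in S$.

▷ *The starting point.* The dynamics is odd, so we may suppose that the hub coordinate of $g$ is positive. Let $R=7\sqrt{\ln K}$, consider the vector $g/R$, and let $S=\{i:x_i\le-2\eta\}$. We require three events.

- All coordinates lie in $[-1,1]$. This fails with probability at most $2(2N+3)e^{-R^2/2}\le\eta$.
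- We have $h\ge3\eta$. This fails with probability at most $2.4R\eta$.
- The set $S$ contains at least $(\frac12-2R\eta)N$ vertices of each side. Each core vertex lies in $S$ independently with probability at least $\frac12-R\eta$. By Hoeffding's inequality, this event fails with probability at most $\eta$.

The total failure probability is at most $3R\eta=\delta$. When the three events hold, we have $Z\ge\eta$ and $|\omega|\le2$, so $G\ge4\eta^{1+a}\ge\eta$. Thus $g/R\in\mathcal K_S$.

▷ *The cut.* For a reachable vector, let $f_1$ and $f_2$ be the fractions of the two sides rounded to $+1$. Both numbers $1-2f_1$ and $1-2f_2$ lie in $[-4R\eta,1]$. The fraction of core edges that are cut is therefore
$$\tfrac12-\tfrac12(1-2f_1)(1-2f_2)\le\tfrac12+2R\eta.$$
The other edges add at most $2\eta$ to the value. This proves (a).

In (b), the copies evolve separately under a given schedule, and $\|Q\|_2$ is unchanged. Their good events depend on disjoint blocks of $g$, so they are independent. By Hoeffding's inequality, at most $2\delta j$ copies are bad, except with probability $e^{-2\delta^2j}$. ∎

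### 3.2 Proof of The Invariance

In this subsection, primes denote values after the map under consideration. The next lemma says that, under the penalty step, $G$ fares at least as well as a single coordinate.

**Lemma 1.** *If $Z>0$ and $U'=\phi_\beta(U)$, then $Z'>0$ and $G\le\psi_\beta(G')$.*

*Proof.* Put $\mu=|\omega'|$. Expanding $p'^3\pm q'^3$ gives
$$h=h'D(h'),\qquad\sigma=\sigma'D_\sigma,\qquad|\omega|\ge\mu D(\mu/2),\tag{9}$$
where $D_\sigma=1-\beta+\beta(\sigma'^2+3\mu^2)/4$. In particular $h'>0$.

▷ *An estimate for $Z$.* We claim that $Z'>0$ and
$$Z\le Z'D(2Z')(1+a_0\xi),\qquad\xi=\begin{cases}0,&\mu\le2Z',\\ \beta\mu^2/D(\mu),&\mu>2Z'.\end{cases}\tag{10}$$

Suppose first that $\sigma'\ge0$. Then $Z'=h'-\eta\sigma'$, so $h'^3\le4(Z'_+)^3+4\eta^3\sigma'^3$, where $Z'_+=\max\{Z',0\}$. Therefore
$$0<Z\le(1-\beta)Z'+\beta(h'^3-\eta\sigma'^3/4)\le(1-\beta)Z'+4\beta(Z'_+)^3,$$
which gives the claim.

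Suppose next that $\sigma'<0$. Then $Z=h+r$ with $r=\min\{\eta|\sigma|/100,\ a_0h\}$, and likewise $Z'=h'+r'\ge h'>0$. There are three cases.

- If $|\sigma'|\ge h'$, then $r'=a_0h'$. Hence $Z\le(1+a_0)h=Z'D(h')$.
- If $|\sigma'|<h'$ and $\mu\le2Z'$, then $D(h')$ and $D_\sigma$ are both at most $D(2Z')$. Hence $Z\le Z'D(2Z')$.
- If $|\sigma'|<h'$ and $\mu>2Z'$, then both are at most $D(\mu)$, so $r\le D(\mu)r'$. Since $(1-\xi)D(\mu)=1-\beta$, we get $r=(1-\xi)r+\xi r\le(1-\beta)r'+\xi a_0h$.

In each case (10) follows.

▷ *The estimate for $G$.* If $\mu\le2Z'$, then $G'=4Z'$ and $G\le4Z\le G'D(G')$.

If $\mu>2Z'$, then $G'=2(2Z')^{1+a}\mu^{-a}$, and (9) and (10) give
$$G/G'\le\big[D(2Z')(1+a_0\xi)\big]^{1+a}D(\mu/2)^{-a}.$$
We have $D(\mu/4)/D(\mu/2)\le1-3\xi/16\le e^{-3\xi/16}$ and $(1+a)a_0\le3a/16$. Consequently
$$G/G'\le D(2Z')^{1+a}D(\mu/4)^{-a}.$$
Let $Y=4^aG'/2\le G'$, so that $(2Z')^{1+a}=Y(\mu/4)^a$. Hölder's inequality, applied to the two terms of $D$, gives
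$$D(2Z')^{1+a}\le D(Y)D(\mu/4)^a.$$
Hence $G/G'\le D(Y)\le D(G')$. ∎

*Proof of Proposition 1.* ▷ *The penalty step.* Clearly $x_i'\le1$. As in (9), $x_i-x_j\ge2\psi_\beta((x_i'-x_j')/2)$ whenever $x_i'\ge x_j'$. Thus (7) is preserved.

Lemma 1 gives $G'\ge\phi_\beta(\eta)\ge\eta$. Using $D^{-2}\ge1-2(D-1)$, it also gives
$$G^{-2}\ge G'^{-2}D(G')^{-2}\ge G'^{-2}-2\beta.$$
Let $t=\eta+\eta^3G^{-2}\in[\eta,2\eta]$ and $s=t+\beta\eta/2$. Then $\psi_\beta(s)=s-\beta s(1-s^2)\le t$. For $i\in S$ we conclude that
$$x_i'\le-\phi_\beta(t)\le-\eta-\eta^3G^{-2}-\beta\eta/2\le-\eta-\eta^3G'^{-2}.$$

▷ *An auxiliary linear flow.* Let $U(t)$ solve $\dot U=-(I+Q)U$ from a point of $\mathcal K_S$, so that $Z(0)\ge\eta/4$. We argue on the maximal interval where $Z>\eta/8$. On this interval $h>0$.

The derivative of $x_i-x_j$ is $-(x_i-x_j)+\bar x_j-\bar x_i$, so $\max_ix_i-\min_ix_i$ does not increase. Moreover
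$$\dot x_i\le-x_i-(x_i-2)=2(1-x_i).$$
Hence (7) persists, and $w\sum_ix_i\le2K^{15}$.

By (6), the terms containing $\Lambda$ contribute as follows to the derivative of the linear form that attains the minimum in $Z$.

| Range | Form | Contribution |
|---|---|---|
| $\sigma\ge0$ | $h-\eta\sigma$ | $2\lambda h$ |
| $-\eta h/50\le\sigma\le0$ | $h-\eta\sigma/100$ | $\lambda h/50-0.99\,\eta\Lambda\sigma$ |
| $\sigma\le-\eta h/50$ | $(1+a_0)h$ | $-(1+a_0)\eta\Lambda\sigma$ |

Each contribution is at least $\lambda Z/50$. Therefore, almost everywhere,
$$\dot Z\ge(\lambda/50-1)Z-3K^{15}\ge\lambda Z/100.$$
It follows that the interval is $[0,\infty)$ and that $Z(t)\ge(1+\lambda t/100)Z(0)$.

▷ *The linear step.* Put $\theta=\tau/(1-\tau)\le1/\Lambda$ and $\alpha=\lambda\theta/100\le1$. Since $I+\tau Q$ is positive definite,
$$U'=(I+\theta(I+Q))^{-1}U=\int_0^\infty e^{-t}U(\theta t)\,dt.$$
The conditions (7) are convex and $Z$ is concave. Hence $U'$ satisfies (7), and $Z'\ge(1+\alpha)Z$.

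Next, $\omega'=\omega(1-\tau)/(1-\tau\Lambda)$ with $\tau\Lambda\le1/2$, so
$$|\omega'|^a\le(1+2\theta\Lambda)^a|\omega|^a\le(1+\alpha/4)|\omega|^a.$$
This gives $G'\ge(1+\alpha/2)G\ge\eta$, and hence $G^{-2}\ge(1+\alpha)G'^{-2}$.

Let $i\in S$. If $x_i'\le-1$, then (8) is immediate. Otherwise $x_i'+\bar x_i'\ge-4$ by (7). The equation $x_i=x_i'+\theta(x_i'+\bar x_i'+wh')$ then yields
$$x_i+\eta^3G^{-2}\ \ge\ x_i'+\eta^3G'^{-2}+\theta\Big[\frac{wG'}5+\frac{\eta^3\lambda}{100\,G'^2}-4\Big].$$
If $G'\ge20/w$, the first term in the bracket is at least $4$. Otherwise the second term is at least $K^3/40000\ge4$. The bracket is thus nonnegative, and (8) is preserved. ∎

*Remark 1.* Connected bipartite graphs cannot replace $\Gamma_K$. On such a graph, the Perron–Frobenius theorem shows that the signs of $e^{-tQ}U_0$ are almost surely optimal for large $t$. The flow (1) reproduces these signs when $\varepsilon$ is large.

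*Remark 2.* Theorem 1 is asymptotic, and its exponents have not been optimized. It concerns sign rounding and a penalty common to all coordinates, as in [9]. It makes no claim about (3) or (4).

## 4 Estimating The Number of Sign Changes

We now return to arbitrary polynomials. We fix $\varepsilon$ and take $c=0$, as recommended in [9]. Suppose that $0<\|U_0\|_\infty\le\rho\le1$, and put
$$L=\max_{\|V\|_\infty\le8}\|\nabla^2\Pi(V)\|_\infty,\quad l=\|\nabla\Pi(0)\|_\infty,\quad\kappa=\varepsilon(L+l/\rho),\quad\nu=\gamma\sqrt{\varepsilon/m}.$$
Then
$$\varepsilon\|\nabla\Pi(V)\|_\infty\le\kappa\max\{\rho,\|V\|_\infty\}\qquad\text{for }\|V\|_\infty\le8.\tag{11}$$
In the first equation of (2) we select the solution in $[-8,8]^n$. The proof below shows that it exists and is unique.

**Theorem 2.** *There is an absolute constant $C$ such that every coordinate with*
$$|u_i^0|\ge C\kappa\rho\ln(e/\rho)\tag{12}$$
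*keeps its sign forever in each of the following cases:*

*(a) the gradient flow, and the Lie scheme with any steps $0<\tau_k\le\varepsilon$;*

*(b) the Houbolt scheme with $\tau=\sqrt{2m\varepsilon}$ and $\nu\le1$;*

*(c) the heavy ball system with $C\kappa^{2/3}\le\nu\le1$.*

*In case (a) it is enough that $\kappa\le1/16$ and $|u_i^0|\ge4\kappa\rho\,(2+\ln(1/\rho))$.*

These are the time steps prescribed in [9], and all the tables there have $\nu\le1$. Condition (12) forces $\kappa\le1/C$, so $\kappa$ is as small as we need. In the proofs, $u$ denotes the coordinate in question. By symmetry we assume that its initial value $u_0$ is positive.

### 4.1 The Lie Scheme

*Proof of (a).* Let $\beta=\beta_k=\tau_k/\varepsilon$, and define
$$M_0=\rho,\qquad M_{k+1/2}=M_k/(1-\beta\kappa),\qquad M_{k+1}=\phi_\beta(M_{k+1/2}).$$
Since $\psi_\beta(2)=2+6\beta$, induction gives $\min\{M_k,1\}\le M_{k+1}\le2$.

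Suppose that $\|U^k\|_\infty\le M_k$. The map $V\mapsto U^k-\tau_k\nabla\Pi(V)$ is $\kappa$-Lipschitz on $[-8,8]^n$. By (11), it preserves the box of radius $M_{k+1/2}$. Thus $U^{k+1/2}$ is well defined and lies in that box, and $\|U^{k+1}\|_\infty\le M_{k+1}$.

As long as it is positive, the ratio $y=u/M$ satisfies
$$y_{k+1/2}\ge y_k-2\beta\kappa,\qquad y_{k+1}=y_{k+1/2}\frac{D(M_{k+1})}{D(u_{k+1})}\ge y_{k+1/2}.$$
The steps with $M_{k+1}^2<1/2$ come first, and each of them has $M_{k+1}\ge e^{\beta/2}M_k$. Their values of $\beta$ therefore sum to at most $2\ln(1/\rho)$. Hence $y\ge8\kappa$ throughout these steps.

In a later step, either $y_{k+1}\ge1/2\ge8\kappa$, or else $D(u_{k+1})\le1$ and $D(M_{k+1})-D(u_{k+1})\ge3\beta/8$. In the second case,
$$y_{k+1}\ge\kappa(8-2\beta)(1+3\beta/8)\ge8\kappa.$$
So $u_k\ge8\kappa\rho$ for all $k$. Letting $\tau\to0$ gives the same bound for the flow. ∎

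### 4.2 The Houbolt Scheme

*Proof of (b).* Put $b=\nu/\sqrt8\le0.36$, $P(x)=x^3+3bx$ and $v_k=u_k-u_{k-1}$. Then (4) becomes
$$P(u_{k+1})=(\tfrac12+3b)u_k+(2+b)v_k+\tfrac12u_{k-2}-f_k,\tag{13}$$
where $f_k=\varepsilon\,\partial_i\Pi(2U^k-U^{k-1})$. The starting values are $u_{\pm1}=2u_0-u_0^3-f_0$, with $|f_0|\le\kappa\rho$.

If three consecutive iterates lie in $[-2.5,2.5]^n$, then the right side of (13) has modulus at most $12.5(1+b)+8\kappa\le P(2.5)$ in every coordinate. So all iterates lie in this box, and $|f_k|\le8\kappa\le0.005$.

▷ *An envelope.* Let $M_0=\rho$ and $M_{\pm1}=3\rho$. Continue the sequence by (13), with $-f_k$ replaced by $3\kappa M_k$. Let $k_0$ be the first $k\ge1$ with $M_{k+1}>0.4$. For $1\le k<k_0$, induction gives
$$M_{k+1}\ge\frac{0.5+3b}{0.16+3b}M_k\ge1.2M_k.$$
Hence $k_0\le1+6\ln(1/\rho)$. Also $P(0.4)\le5M_{k_0}$, so $M_{k_0}\ge0.01$.

For every coordinate, the two sequences $e_k=M_k\pm u_k$ are nonnegative and nondecreasing for $0\le k\le k_0$. This holds up to $k=1$ because $|v_1|\le2\rho$. If it holds up to some $k<k_0$, then $|f_k|\le3\kappa M_k$, and
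$$P(M_{k+1})\pm P(u_{k+1})\ge(\tfrac12+3b)e_k\ge0.$$
So $|u_{k+1}|\le M_{k+1}\le0.4$. Since $P'\le\frac12+3b$ on $[-0.4,0.4]$, we also get $e_{k+1}\ge e_k$.

▷ *The ascent.* Suppose that $u_0\le1/2$. Then $v_1\ge u_0/2$. Set $y_k=u_0/(4\rho)-18\kappa(k-1)$. For large $C$, (12) gives $y_{k_0}\ge10^4\kappa$. We claim that, for $1\le k\le k_0$,
$$u_j\ge y_kM_j\quad(-1\le j\le k),\qquad v_k\ge y_k(M_k-M_{k-1}).$$
This is true for $k=1$. For the induction step, rewrite (13) as
$$(u_{k+1}^2+3b)v_{k+1}=(\tfrac12-u_{k+1}^2)u_k+(2+b)v_k+\tfrac12u_{k-2}-f_k.$$
Let $B\ge M_k/3$ be the right side of the same identity for $M$. The right side for $u$ is at least $y_kB-6\kappa M_k\ge y_{k+1}B$. Since $u_{k+1}^2\le M_{k+1}^2$, the claim follows.

Thus $u_k$ increases for $0\le k\le k_0$, and $u_{k_0}\ge100\kappa$. Afterwards, as long as $u_k<0.35$, (13) gives
$$P(u_{k+1})\ge(0.42+3b)u_k\ge P(1.1u_k).$$
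So there is a first index $k_1\ge1$ with $u_{k_1}\ge0.35$, and the sequence increases until then.

▷ *New variables.* Put
$$z_k=\tfrac12(3u_k-u_{k-1}),\quad d_k=z_k-z_{k-1},\quad s_k=u_k+d_k,\quad r_k=\tfrac13(u_k+2z_k).$$
With $x=u_{k+1}$ and $t=(s_k-f_k)^{1/3}$, equation (13) reads $x^3+3b(x-r_k)=t^3$. Hence $x$ lies between $r_k$ and $t$. The quantities
$$z_{k+1}=\tfrac12(3x-u_k),\qquad d_{k+1}=\tfrac32(x-r_k),\qquad s_{k+1}=\tfrac52x-\tfrac32r_k$$
are affine in $x$, and at $x=r_k$ they equal $z_k$, $0$ and $r_k$. All bounds below are evident at that endpoint, so we check them only at $x=t$.

▷ *Upper bounds.* We show that the inequalities
$$z_k\le1.4,\qquad d_k\le0.795\tag{14}$$
pass from $k$ to $k+1$ whenever $s_k\ge0$ and $u_{k-1}\le8z_{k-1}$. In that situation $t\ge-1$ and
$$\tfrac32r_k-\tfrac45s_k=\tfrac1{10}(8z_{k-1}-u_{k-1})\ge0.$$
It follows that
$$d_{k+1}\le\tfrac32t-\tfrac45t^3+0.004\le\sqrt{5/8}+0.004<0.795,$$
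$$z_{k+1}\le\tfrac12(3t-t^3+0.005+d_k)\le1.4.$$

▷ *A trap.* Consider (14) together with
$$0.35\le u_k\le1.4,\quad z_k\ge0.35,\quad s_k\ge0.35,\quad z_{k-1}\le1.4,\quad0\le u_{k-1}\le8z_{k-1}.\tag{15}$$
These conditions also pass from $k$ to $k+1$. They imply $t\ge0.7$. If $t\ge1$, then $s_{k+1}\ge0.4$ and $z_{k+1}\ge0.8$. If $0.7\le t\le1$, we use
$$u_k+z_k=s_k+z_{k-1}\le t^3+1.405,\qquad\tfrac32r_k\le\tfrac45(u_k+z_k),$$
where the second inequality is equivalent to $u_{k-1}\ge0$. This gives
$$s_{k+1}\ge2.5t-0.8t^3-1.124\ge0.35,\qquad z_{k+1}\ge\tfrac12(3t-t^3-1.055)\ge0.35.$$
Finally $u_{k+1}=(2z_{k+1}+u_k)/3\in[0.35,1.4]$, and the last two conditions in (15) are immediate.

▷ *Entering the trap.* The starting values are
$$z_0=\tfrac12(u_0+u_0^3+f_0),\qquad z_1=\tfrac12(5u_0-3u_0^3-3f_0),\qquad d_1=2v_1.$$
They satisfy $u_0/4\le z_0\le1.4$, as well as (14) at $k=1$. If $u_0>1/2$, they also satisfy (15) at $k=1$.

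If $u_0\le1/2$, then during the ascent we have $z_k\ge u_k$ and
$$s_k=\tfrac12u_k+2v_k+\tfrac12u_{k-2}\ge u_k/2\qquad(k\ge1).$$
Hence (14) holds up to $k_1$. To obtain (15) at $k_1$, it remains to show that $d_{k_1}\ge0$. This is clear if $k_1=1$. Otherwise put $k=k_1-1$ and suppose that $d_{k+1}<0$. Then $0.35\le x<r_k\le\frac43u_k<0.47$, while
$$x^3\ge t^3\ge\tfrac12u_k-0.005>\tfrac38x-0.005.$$
These inequalities are incompatible. So the sequence enters the trap and remains positive. ∎

### 4.3 The Heavy Ball System

*Proof of (c).* We measure time in units of $\sqrt{m\varepsilon}$ and put $\Phi(u)=(u^2-1)^2/4$. Every coordinate solves
$$\ddot u+\nu\dot u+\Phi'(u)=-f,$$
where $|f|\le2\kappa$ as long as $\|U\|_\infty\le2$.

▷ *A modified energy.* Let $E=\frac12\dot u^2+\Phi(u)+\frac\nu{50}\Phi'(u)\dot u$. Since $|\Phi''|\le11$ on $[-2,2]$, Young's inequality gives
$$\dot E\le-\frac\nu{100}\big(\dot u^2+\Phi'(u)^2\big)+\frac{8\kappa^2}\nu.\tag{16}$$
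Thus $E$ decreases except within distance $O(\kappa/\nu)$ of $(0,0)$ and $(\pm1,0)$. These are critical points of $E$, and $\kappa^2/\nu^2\le\nu/C^3$. For large $C$, it follows that $E$ can increase only when it is within $10^{-4}\nu$ of $0$ or of $1/4$.

Hence $E\le\frac14+10^{-4}\nu$ in every coordinate. Since $E>2$ at $|u|=2$, the solution stays in $(-2,2)^n$. Since $E\ge\frac14$ at $u=0$, a coordinate keeps its sign once $E<\frac14-10^{-4}\nu$. This settles the case $u_0\ge1/4$.

For $u_0<1/4$, it suffices to show that $u$ reaches $1/2$ while remaining positive. Indeed, (16) gives $\dot E\le-\frac\nu{100}|\Phi'(u)\dot u|$ for $u\in[\frac14,\frac12]$. Crossing this interval therefore lowers $E$ by at least $\nu/2000$.

▷ *The ascent.* Let $M$ solve $\ddot M+\nu\dot M=(1+\kappa)M-M^3$ from rest at $\rho$. Let $T$ be the first time with $M\ge1/2$. Before $T$, the rate $r=\dot M/M$ satisfies $\dot r\ge\frac34-|r|-r^2$. Hence $r\ge\frac14\min\{t,1\}$ and $T\le1+4\ln(1/\rho)$.

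The operator $\partial_t^2+\nu\partial_t$ has the nonnegative kernel $(1-e^{-\nu t})/\nu$, and $x-x^3$ increases on $[0,1/\sqrt3]$. Comparing the integral equations and using (11), we obtain $\|U\|_\infty\le M$ on $[0,T]$.

As long as $y=u/M$ is positive,
$$\frac d{dt}\big(e^{\nu t}M^2\dot y\big)=e^{\nu t}\big(Mu(M^2-u^2)-Mf-\kappa Mu\big)\ge-2\kappa e^{\nu t}M^2.$$
The growth of $M$ then gives $\dot y\ge-6\kappa\min\{t,1\}$. By (12), $y\ge24\kappa$ on $[0,T]$, and so $\dot u=M(ry+\dot y)\ge0$.

At time $T$ we thus have $u\ge12\kappa$ and $\dot u\ge0$. From then on, $\ddot u+\nu\dot u\ge\frac34u-2\kappa\ge7\kappa$ while $u\le1/2$. Therefore $u$ increases until it reaches $1/2$. ∎

### 4.4 Random Starting Points

**Corollary 1.** *Take a random start with $n\ge3$ in any case of Theorem 2. In case (c), assume the damping condition with $\varepsilon(L+l\sqrt n)$ in place of $\kappa$. Then the probability that a given coordinate ever changes sign is at most*
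$$C'\varepsilon\,\big(L\sqrt{\ln n}+l\sqrt n\big)\ln n,$$
*where $C'$ is absolute. In particular, for fixed $\Pi$, $m$ and $\gamma$, and for any stopping rule, the law of the output is within total variation distance $O(\varepsilon)$ of the uniform law on $\{\pm1\}^n$ as $\varepsilon\to0$.*

*Proof.* Apply Theorem 2 with $\rho=\|U_0\|_\infty\ge n^{-1/2}$, and put $t=2C\varepsilon\ln(e\sqrt n)$. We may assume that $tL<1$. A sign change requires
$$|g_i|\le tL\max_{j\ne i}|g_j|\qquad\text{or}\qquad|u_i^0|\le tl.$$
By independence, the first event has probability at most $tL\sqrt{2\ln(2n)}$. By (5), the second has probability at most $tl\sqrt n$.

For the last assertion, take a union bound over the coordinates. The damping conditions hold for small $\varepsilon$ because $\nu$ is of order $\varepsilon^{1/2}$. ∎

Thus the limit $\varepsilon\to0$, in which the global minimizers become optimal, is also one in which the computed solutions become independent of $\Pi$.

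*Remark 3.* The Max-Cut benchmarks in [9] use $\varepsilon=10^{-5}$ and $n\le20000$. Consider a graph with weights $\pm1$, maximum degree $\Delta$ and $36\le n\le20000$. Apply the explicit form of Theorem 2(a) with $\rho=6/\sqrt n$, together with (5). At this value of $\varepsilon$, the expected fraction of initial signs that the Lie scheme ever changes is at most $(\Delta+2)/2000$.

Theorem 2 is also consistent with the single-start tables of [9]. In every row of those tables, the three ODE methods return the same objective value from a common starting point.

## 5 On The Choice of $\varepsilon$

For the gradient flow of a quadratic form, we can determine the scale at which guessing ends.

**Theorem 3.** *Let $\Pi(V)=\frac12V^\top QV$ with $Q$ symmetric, let $c=0$, and suppose that $\varepsilon\|Q\|_\infty\ln n\le A$ for a fixed $A$. For a random start, put*
$$X=\exp\big(-\tfrac12\varepsilon(\ln n)\,Q\big)U_0.$$
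*Then, for each $i$, with probability $1-O(\ln\ln n/\sqrt{\ln n})$, the solution of (1) satisfies $\operatorname{sgn}u_i(t)=\operatorname{sgn}x_i$ for all $t\ge\frac12\varepsilon\ln n$. The implied constant depends only on $A$.*

*Proof.* We may suppose that $n$ is large. In units of time $\varepsilon$, the flow reads $\dot U=(I-\varepsilon Q)U-U^3$. By (5), we have $\|U_0\|_\infty\le\rho:=2\sqrt{(\ln n)/n}$ except with probability $2/n$.

Put $T=\frac12\ln n-\ln\ln n$, so that $\rho e^T=2/\sqrt{\ln n}$. The cubic term points inward, so $\|U(t)\|_\infty\le e^{A/2}\rho e^t$ on $[0,T]$. Duhamel's formula then gives
$$\|U(T)-e^Te^{-\varepsilon TQ}U_0\|_\infty=O\Big(\int_0^Te^{T-t}\rho^3e^{3t}\,dt\Big)=O\big((\ln n)^{-3/2}\big).$$
We also have $\|e^{-\varepsilon TQ}U_0-X\|_\infty=O(\rho\ln\ln n/\ln n)$. With $\zeta=(\ln n)^{-3/2}\ln\ln n$, it follows that
$$\|U(T)-e^TX\|_\infty=O(\zeta).$$

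Now apply Theorem 2(a) from the point $U(T)$, with the bound $2e^{A/2}/\sqrt{\ln n}$ on its norm and with $\kappa\le A/\ln n$. The threshold in that theorem is $O(\zeta)$. Hence the conclusion can fail only if $e^T|x_i|=O(\zeta)$, that is, only if
$$\sqrt n\,|x_i|=O\big(\ln\ln n/\sqrt{\ln n}\big).$$
Since $\|Q\|_2\le\|Q\|_\infty$, every row of the matrix exponential has Euclidean norm at least $e^{-A/2}$. The first bound in (5) completes the proof. ∎

*Remark 4.* If $\varepsilon\|Q\|_\infty\ln n\to0$ as $n\to\infty$, then the exponential tends to the identity in norm. The output of the flow therefore differs from the initial signs in an expected fraction $o(1)$ of the coordinates.

This condition cannot be replaced by boundedness. Consider Max-Cut on a perfect matching with unit weights, and let $\varepsilon\ln n\to s>0$. Up to a positive factor, $X$ is a Gaussian vector whose correlation across each edge tends to $-\tanh(s/2)$. By the hyperplane rounding formula [3], the expected value of the output tends to
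$$\frac12+\frac1\pi\arcsin\tanh\frac s2>\frac12.$$

## 6 Conclusion and Perspective

We have compared the dynamics of [9] with the random vertex from which they start. Under the hypotheses of Corollary 1, a small penalty parameter makes all four dynamics return essentially that vertex, on every instance. For the gradient flow of a quadratic form, the objective begins to matter at the scale $\varepsilon\|Q\|_\infty\asymp1/\ln n$. Larger or variable parameters can help on particular graphs. However, they cannot raise the worst-case ratio on weighted Max-Cut above $1/2$, either for the gradient flow or for the Lie scheme with $\tau\|Q\|_2\le1/2$.

A better guarantee must therefore come from an ingredient outside Theorem 1, such as coordinate-dependent penalties, another rounding rule, noise, longer implicit steps or inertia. We leave open whether Theorem 1 holds on unweighted graphs. We also leave open the worst-case ratio of the Houbolt scheme for large $\varepsilon$.
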